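\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{#1\thmnote{ #3}}
\theoremstyle{named}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CV}{\widehat{CV}}

\begin{document}

\title{A Short Proof of Uniform Size Control\\ under Weak Identification with Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox (2020) proposes a quasi-likelihood ratio test for minimum distance models whose parameters are subject to bounds and may be weakly identified. His main theorem states that the test controls size uniformly. This paper gives a short, self-contained proof. The statistic and both terms of its critical value are expressed through one functional of a map and two sets, so one semicontinuity argument covers all strengths of identification. One hypothesis has to be corrected: along semi-strong sequences, the estimated local parameter spaces must be accurate at the semi-strong scale. Under the printed hypothesis, the asymptotic size can equal one. For the linearized bounds in Cox's examples, the correction is automatic under a constraint qualification.
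\end{abstract}

\section{Introduction}

Bounds on a structural parameter remain informative when its identification is weak. Cox (2020) exploits them with a robust quasi-likelihood ratio (RQLR) test. Its critical value mixes a quantile computed as if identification were strong with one computed as if it were weak. His Theorem 3 states that the test is uniformly asymptotically valid. The hard case is semi-strong identification, for which neither quantile was designed.

The original argument uses shrinking neighborhoods of the identified set (his Lemma 1), convergence rates and functional limit theorems for three identification strengths (Lemmas 2 and 3), and a four-part limit theorem for the statistic (Theorem 2). A further result shows that the two quantiles adapt to semi-strong sequences (Lemma G.3).\footnote{Numbering refers to the revision whose running examples are a factor model and a GARCH model. This account is taken from its main text. The supplemental materials were not available to us. We know of no other proof.}

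\textbf{Contribution (1) A Single Argument.}
Up to a negligible error, the statistic is the difference between two minima of a quadratic function of the reduced-form parameter. So are the two simulated statistics behind the critical value. Each is specified by a map into the reduced-form space and by two sets. We show that the three maps have the same limit and that the sets are ordered in the conservative direction. Fatou's lemma then bounds both quantiles from below. The proof of size control uses no argmax theorem, no rate for the structural estimator, no weak convergence of processes, and no separate adaptation result. Three of its four lemmas are deterministic. The same lemmas also yield Cox's Theorems 1 and 2.

\textbf{Contribution (2) A Correction.}
The theorem cannot be proved exactly as printed, because Proposition 1 is a counterexample. Cox's Assumption 14 controls the estimated local parameter spaces on compact sets at the $n^{-1/2}$ scale, while a semi-strongly identified parameter fluctuates at a larger scale. We impose that assumption at the larger scale, on semi-strong sequences only. Apart from two implicit conventions spelled out in Section 4.1, the other hypotheses, the test, and the conclusion are unchanged. We also show that the printed hypotheses suffice if one uses the larger of the two quantiles.

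\textbf{Related Literature.}
The model, test, and assumptions are from Cox (2020), who builds on the classification of sequences in Andrews and Cheng (2012). The observation that the local parameter space becomes a product in the limit is his; see his Lemmas 4 and 5, his Remark 3.13, and Cox (2022). Our Lemma 4 is a version of it with estimated cross-sections.

Writing a likelihood ratio as a difference of squared distances goes back to Chernoff (1954). Van der Vaart (1998, Lemma 7.13 and Theorem 16.7) combines this with set convergence, and Mitchell, Allman, and Rhodes (2018) keep the rescaled sets in place of their tangent cones. Andrews and Mikusheva (2016) study weak identification through the geometry of the reduced-form space. Chen, Christensen, and Tamer (2018) expand the criterion in reduced-form parameters under partial identification. Our Lemma 2 is the standard quadratic approximation argument, as in Andrews (1999), and Lemma 3 is an elementary case of the theory in Rockafellar and Wets (1998, Chapters 4 and 7).

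The Bonferroni step follows Berger and Boos (1994) and McCloskey (2017). The reduction to subsequences follows Andrews, Cheng, and Guggenberger (2020).

\textbf{Outline.}
Section 2 sets up the model. Section 3 states the lemmas and the limit theory. Section 4 states the counterexample and the size theorem. Section 5 concludes, and the Appendix contains all proofs. Assumptions keep Cox's numbers. His Assumptions 8, 9, and 10(d) are not hypotheses of the size theorem and are omitted.

\textbf{Notation.}
Let $\vec d(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|$, taken to be zero for empty $A$, and let $d_H$ be the Hausdorff distance. For sets $E_n\subseteq\R^d$, $\liminf E_n$ is the set of limits of sequences $z_n\in E_n$, and $\limsup E_n$ is the set of such limits along subsequences. We write $E_n\to E$ when both equal $E$. Every sequence of sets has a subsequence that converges in this sense (Aubin and Frankowska, 1990, Theorem 1.1.7).

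\section{Minimum Distance Models with Bounds}

The structural parameter is $\theta=(\pi,\beta)\in\Theta\subseteq\breve\Theta$, where $\breve\Theta\subseteq\R^{d_\pi}\times\R^{d_\beta}$ is open and $\Theta$ imposes the bounds. The data have distribution $P_\gamma$, where $\gamma=(\theta,\xi)$ and $\xi$ is a further parameter. The null hypothesis is $r(\theta)=(r_1(\pi),r_2(\beta))=0$. Given an objective function $Q_n$, let $\Theta^r=\{\theta\in\Theta:r(\theta)=0\}$ and
\[
QLR_n=2n\Big(\inf_{\Theta^r}Q_n-\inf_{\Theta}Q_n\Big).
\]
The cross-sections are $\B(\pi)=\{\beta:(\pi,\beta)\in\Theta\}$ and $\B^r(\pi)=\{\beta\in\B(\pi):r_2(\beta)=0\}$.

The assumptions concern a sequence of true values $\gamma_n$ with $\theta_n=(\pi_n,\beta_n)\in\Theta$ and $\theta_n\to\theta_*=(\pi_*,\beta_*)$. Probabilities are computed under $\gamma_n$.

\begin{assumption}[1]
The link function is $\delta(\pi,\beta)=(\pi,\tau(\pi,\beta))$, with $\tau$ twice continuously differentiable on $\breve\Theta$.
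\end{assumption}

Write $D=\partial_\theta\delta$, $D_1=\partial_\pi\delta$, $\delta_n=\delta(\theta_n)$, and $\delta_*=\delta(\theta_*)$.

\begin{assumption}[2]
$Q_n(\theta)=T_n(\delta(\theta))$, with $T_n$ almost surely twice differentiable.
\end{assumption}

\begin{assumption}[3]
For a nonrandom continuous $T$, $\sup_{\delta(\breve\Theta)}|T_n-T|\to_p0$. The infimum of $T$ outside any neighborhood of $\delta_*$ exceeds $T(\delta_*)$.
\end{assumption}

\begin{assumption}[4]
$\Theta$ is closed, $\B(\pi_*)$ is compact, and for some $M$, $d_H(\B(\pi_1),\B(\pi_2))\le M\|\pi_1-\pi_2\|$ for all $\pi_1,\pi_2$ near $\pi_*$.
\end{assumption}

Fix a small closed ball $\Pi_1$ around $\pi_*$ and put $\B_1=\bigcup_{\pi\in\Pi_1}\B(\pi)$. By Assumption 4, $\B_1$ is compact and $\Pi_1\times\B_1\subseteq\breve\Theta$. Shrinking the ball only weakens the assumptions below.

\medskip\noindent\textbf{Example.}
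Let $W_1,\dots,W_n$ be independent $N((\pi,\pi\beta),I_2)$ vectors with average $\bar W$. Take $\tau=\pi\beta$, $\breve\Theta=(-2,2)^2$, $\Theta=[-1,1]^2$, and $T_n(\delta)=\|\delta-\bar W\|^2/2$. The null hypothesis is $\beta=0$. Identification fails at $\pi=0$. \qed

\section{Limit Theory}

Throughout this section, Assumptions 1--4 hold and $r(\theta_n)=0$.

\subsection{Identification Strength}

The strength of identification is indexed by constants $a_n>0$. Let $\rho_n=a_n/\sqrt n$, which is the scale at which the data resolve $\beta$. For $\tilde\theta=(\tilde\pi,\tilde\beta)$, let
\[
c_n(\beta;\tilde\theta)=\sqrt n\,\big(\tau(\tilde\pi,\beta)-\tau(\tilde\pi,\tilde\beta)\big).
\]

\begin{assumption}[5] The sequence is strong (S), semi-strong (SS), or weak (W).
\begin{itemize}
\item[(S)] $a_n=1$. The equation $\tau(\pi_*,\beta)=\tau(\theta_*)$ forces $\beta=\beta_*$, and $C=\partial_\beta\tau(\theta_*)$ has rank $d_\beta$.
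\item[(SS)] $a_n\to\infty$ and $\rho_n\to0$. Uniformly on $\B_1$, $\rho_nc_n(\cdot;\theta_n)\to c(\cdot)$, which vanishes only at $\beta_*$. Uniformly near $\beta_*$, $\rho_n\partial_\beta c_n(\cdot;\theta_n)\to C(\cdot)$, and $C=C(\beta_*)$ has rank $d_\beta$.
\item[(W)] $a_n=\sqrt n$, so $\rho_n=1$. Uniformly on $\B_1$, $c_n(\cdot;\theta_n)\to c(\cdot)$.
\end{itemize}
\end{assumption}

By uniform continuity, a strong sequence also satisfies the two uniform limits in (SS), with $c(\beta)=\tau(\pi_*,\beta)-\tau(\theta_*)$ and $C(\beta)=\partial_\beta\tau(\pi_*,\beta)$. As uniform limits, $c(\cdot)$ and $C(\cdot)$ are continuous. For a small ball $U$ around $\beta_*$, measure the error in a candidate $\tilde\theta$ by
\[
e_n(\tilde\theta)=\frac{\|\tilde\beta-\beta_n\|}{\rho_n}+\sup_{\B_1}\|\rho_nc_n(\cdot;\tilde\theta)-c(\cdot)\|+\sup_{U}\|\rho_n\partial_\beta c_n(\cdot;\tilde\theta)-C(\cdot)\|.
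\]
The last term is omitted under W, and $e_n=\infty$ if a term is undefined. In all three cases $e_n(\theta_n)\to0$.

We use the local coordinates $z=(u,v)$ given by $\theta_n(z)=(\pi_n+u/\sqrt n,\ \beta_n+\rho_nv)$. With $\Lambda_n=\mathrm{diag}(I_{d_\pi},a_n^{-1}I_{d_\beta})$, the parameter spaces become
\[
\Psi_n=\Lambda_n\sqrt n(\Theta-\theta_n),\qquad \Psi_n^r=\Lambda_n\sqrt n(\Theta^r-\theta_n).
\]
Both contain zero. Freezing the cross-section at $\pi=p$ gives the set
\[
E_n(p)=\R^{d_\pi}\times\rho_n^{-1}(\B(p)-\beta_n).
\]
The limit of the link function in these coordinates will be
\[
\Phi(u,v)=\begin{cases}D_1(\theta_*)u+(0,Cv)&\text{under S and SS,}\\ D_1(\pi_*,\beta_*+v)u+(0,c(\beta_*+v))&\text{under W.}\end{cases}
\]
We say that maps $\phi_n$ \emph{converge properly} on sets $E_n$ if, along every subsequence and for all $z_n\in E_n$,
\begin{itemize}
\item[(P1)] $z_n$ is bounded whenever $\phi_n(z_n)$ is bounded, and
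\item[(P2)] $\phi_n(z_n)\to\Phi(z)$ whenever $z_n\to z$.
\end{itemize}
This property passes to subsets of $E_n$.

\begin{lemma}
Under Assumption 5, the following nonrandom maps converge properly.
\begin{itemize}
\item[(a)] $\Phi_n(z)=\sqrt n(\delta(\theta_n(z))-\delta_n)$, on $\Psi_n$.
\item[(b)] $\Phi_n^W(z)=D_1(p_n,\beta_n+\rho_nv)u+(0,c_n(\beta_n+\rho_nv;\tilde\theta_n))$, on $E_n(p_n)$, if $p_n\to\pi_*$ and $e_n(\tilde\theta_n)\to0$.
\item[(c)] $\Phi_n^S(z)=D(p_n,b_n)\Lambda_n^{-1}z$, on $\R^{d_\theta}$, if the sequence is S or SS, $a_n(p_n-\pi_n)\to0$, and $b_n\to\beta_*$.
\end{itemize}
\end{lemma}

\textbf{Remark: 3.1.} Map (a) generates the statistic, map (b) the weak quantile, and map (c) the strong quantile. Under SS all three parts apply, which is why both quantiles adapt to that case. \qed

\subsection{Quadratic Approximation}

Let $f(x;y,h)=x'hx+2y'x$. Put $Y_n=\sqrt n\,\partial_\delta T_n(\delta_n)'$, $H_n=\partial_{\delta\delta}T_n(\delta_n)$, and $f_n=f(\cdot;Y_n,H_n)$. For $x\in\mathcal X_n=\sqrt n(\delta(\breve\Theta)-\delta_n)$, let
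\[
\Delta_n(x)=2n\big(T_n(\delta_n+x/\sqrt n)-T_n(\delta_n)\big).
\]

\begin{assumption}[6]
For all positive $\eta_n\to0$, the supremum of $|\Delta_n(x)-f_n(x)|/(1+\|x\|)^2$ over $x\in\mathcal X_n$ with $\|x\|\le\sqrt n\eta_n$ is $o_p(1)$.
\end{assumption}

\begin{assumption}[7]
$Y_n\to_dY\sim N(0,V)$ and $H_n\to_pH$, with $V$ and $H$ symmetric and positive definite.
\end{assumption}

\begin{lemma}
Let $\mathcal N_n=\{x\in\mathcal X_n:\min(\Delta_n(x),f_n(x))\le1\}$. Under Assumptions 6 and 7, $\sup_{\mathcal N_n}\|x\|=O_p(1)$ and $\sup_{\mathcal N_n}|\Delta_n-f_n|=o_p(1)$.
\end{lemma}

The next lemma passes to the limit in a minimum of $f$. Each half needs only one set inclusion, which suits the one-sided estimates in Section 4.

\begin{lemma}
Let $\phi_n$ converge properly on $E_n$, let $y_n\to y$, and let $h_n\to H$, a positive definite matrix. Put $m_n=\inf_{z\in E_n}f(\phi_n(z);y_n,h_n)$ and $m=\inf_{z\in E}f(\Phi(z);y,H)$.
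\begin{itemize}
\item[(a)] If $\limsup E_n\subseteq E$, then $\liminf m_n\ge m$.
\item[(b)] If $E\subseteq\liminf E_n$, then $\limsup m_n\le m$.
\end{itemize}
\end{lemma}

\subsection{The Bounds}

For the rest of Section 3, we work along a subsequence on which
\begin{equation}
\Psi_n\to\Psi\quad\text{and}\quad\Psi_n^r\to\Psi^r. \tag{3.1}
\end{equation}
There are two kinds of null hypothesis. In case $L=W1$ the null determines $\beta$, and in case $L=W2$ it need not.

\begin{assumption}[10]
(a) $r$ is continuously differentiable and $R_1=\partial_\pi r_1(\pi_*)$ has full row rank. (b) $r_2(\beta)=0$ forces $\beta=\beta_*$. (c) For some $M$, $d_H(\B^r(\pi_1),\B^r(\pi_2))\le M\|\pi_1-\pi_2\|$ for all zeros $\pi_1,\pi_2$ of $r_1$ near $\pi_*$.
\end{assumption}

Let $E_n^r(p)=\ker\partial_\pi r_1(p)\times\rho_n^{-1}(\B^r(p)-\beta_n)$.

\begin{lemma}
Let the sequence be SS or W, and let $p_n-\pi_n=o(\rho_n)$. Then $E_n(p_n)\to\Psi$. If also $r_1(p_n)=0$ and Assumption 10(a,c) holds, then $E_n^r(p_n)\to\Psi^r$.
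\end{lemma}

\subsection{The Limit of the Statistic}

For a map $\phi$ and two sets, define
\[
G(y,h;\phi,E^r,E)=\inf_{z\in E^r}f(\phi(z);y,h)-\inf_{z\in E}f(\phi(z);y,h).
\]

\begin{theorem}
Suppose Assumptions 1--7 and (3.1) hold, and $r(\theta_n)=0$.
\begin{itemize}
\item[(a)] $QLR_n\to_dQLR_*:=G(Y,H;\Phi,\Psi^r,\Psi)$.
\item[(b)] Let $\bar z_n\in\Psi_n$ satisfy $Q_n(\theta_n(\bar z_n))\le\inf_\Theta Q_n+o_p(n^{-1})$. If $f(\Phi(\cdot);Y,H)$ almost surely has a unique minimizer $z_*$ on $\Psi$, then $\bar z_n\to_dz_*$.
\end{itemize}
\end{theorem}

\textbf{Remarks: 3.2.} Completing the square gives Cox's formulas. Under S and SS, $\Phi$ is an injective matrix $D_*$. With $J=D_*'HD_*$ and $Z=-J^{-1}D_*'Y$,
\[
f(D_*z;Y,H)=(Z-z)'J(Z-z)-Z'JZ,
\]
so $QLR_*$ is his $QLR_*^S$. Under W, put $g=(0,c(\beta))$, $D_1=D_1(\pi_*,\beta)$, $J_{11}=D_1'HD_1$, and $Z_1=-J_{11}^{-1}D_1'(Y+Hg)$. Then
\[
f(D_1u+g;Y,H)=(Z_1-u)'J_{11}(Z_1-u)+g'Hg+2Y'g-Z_1'J_{11}Z_1.
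\]
The minimum over all $u$ is his $2\tilde q^W(\beta)$. Restricting $u$ to $\ker R_1$ adds $Z_1'R_1'(R_1J_{11}^{-1}R_1')^{-1}R_1Z_1$ and gives his $2\tilde q^{W,r}(\beta)$. Lemma 4 with $p_n=\pi_*$ shows that $\Psi=\R^{d_\pi}\times(\B(\pi_*)-\beta_*)$. Under Assumption 10(a,c), it also shows that $\Psi^r=\ker R_1\times(\B^r(\pi_*)-\beta_*)$, so $QLR_*$ is his $QLR_*^{W2}$. Under Assumption 10(b), $\Psi^r\subseteq\R^{d_\pi}\times\{0\}$, and since $c(\beta_*)=0$, $QLR_*$ is his $QLR_*^{W1}$. Thus part (a) contains his Theorem 2.

\textbf{3.3.} Part (b), applied with no restrictions, contains his Theorem 1. There, uniqueness follows from the assumed convexity of $\Psi$ or the assumed unique minimum of $\tilde q^W$. Part (b) is not used below. \qed

\section{Identification-Robust Inference}

\subsection{The Critical Value}

The inputs are estimators $\hat\theta=(\hat\pi,\hat\beta)$, $\hat H$, $\hat V$, random sets $\hat\Pi$, $\hat\Psi$, $\hat\Psi^r$, and a weight $\hat\kappa\in[0,1]$. Given $\alpha\in(0,1)$ and $\alpha_c,\alpha_\Psi\ge0$, let
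\[
\alpha_S=\alpha-2\alpha_\Psi,\qquad\alpha_{W1}=\alpha-\alpha_c-\alpha_\Psi,\qquad\alpha_{W2}=\alpha-\alpha_c,
\]
and suppose $0<\alpha_L\le\alpha_S$. The $p$ quantile of a distribution function $F$ is $\inf\{t:F(t)\ge p\}$. Holding the data fixed, let $\hat q(p;\phi,E^r,E)$ be the $p$ quantile of $G(\hat V^{1/2}\zeta,\hat H;\phi,E^r,E)$, where $\zeta\sim N(0,I)$.

The strong term of the critical value is
\[
\hat q_S=\hat q(1-\alpha_S;\,D(\hat\theta),\,\hat\Psi^r,\,\hat\Psi).
\]
For the weak term, let $\phi_{\tilde\theta}(u,\beta)=D_1(\hat\pi,\beta)u+(0,c_n(\beta;\tilde\theta))$. Let $F_{\tilde\theta}$ be $\{(u,\tilde\beta):(u,v)\in\hat\Psi^r\}$ in case W1 and $\ker\partial_\pi r_1(\hat\pi)\times\B^r(\hat\pi)$ in case W2. Then
\[
\hat q_W=\sup_{\tilde\theta\in\hat\Pi\times\B^r(\hat\pi)}\hat q\big(1-\alpha_L;\,\phi_{\tilde\theta},\,F_{\tilde\theta},\,\R^{d_\pi}\times\B(\hat\pi)\big).
\]
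By the identities in Remark 3.2, these are Cox's plug-in quantiles. The RQLR test rejects when $QLR_n$ exceeds
\[
\CV_L=\hat\kappa\,\hat q_W+(1-\hat\kappa)\,\hat q_S.
\]

We make two conventions explicit. First, the plug-in sets have the form of the sets they replace: $\hat\Psi^r\subseteq\hat\Psi$, and in case W1, $\hat\Psi^r\subseteq\R^{d_\pi}\times\{0\}$. The sets in Cox's examples have this form. Second, an undefined quantile or an empty supremum is zero. It follows that $\hat q_S,\hat q_W\ge0$.\footnote{Nesting is used only for nonnegativity. Nothing else is assumed about $\hat\Psi$ under W, so $\hat q_S$ could otherwise be negative enough to offset its vanishing weight. The W1 formula ignores $v$, so points of $\hat\Psi^r$ with very large $v$ could otherwise lower $\hat q_W$ while escaping Assumption 14(b).}

\subsection{Uniform Size Control}

Let $\alpha_*=\alpha_S$ under S and SS, and $\alpha_*=\alpha_L$ under W. Let $q_*$ be the $1-\alpha_*$ quantile of $QLR_*$.

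\begin{assumption}[11]
For the limits (3.1) along any subsequence satisfying the null, the distribution function of $QLR_*$ is continuous at $q_*$.
\end{assumption}

\begin{assumption}[12]
(a) $\sqrt n(\hat\pi-\pi_n)=O_p(1)$ and $r_1(\hat\pi)=0$. The matrices $\hat H\to_pH$ and $\hat V\to_pV$ are almost surely symmetric and positive definite. (b) $\hat\beta\to_p\beta_*$.
\end{assumption}

\begin{assumption}[13]
Let $\hat e_n$ be the infimum of $e_n$ over $\hat\Pi\times\B^r(\hat\pi)$. (a) For all $\epsilon>0$, $\liminf P(\hat e_n\le\epsilon)\ge1-\alpha_c$. (b) $\hat e_n\to_p0$.
\end{assumption}

Cox writes $\beta_*$ for $\beta_n$ in part (a). This is equivalent, since that part is used only when $\rho_n=1$.

\begin{assumption}[14] For all compact $K$ and all $\epsilon>0$,
\begin{itemize}
\item[(a)] $\liminf P\big(\vec d(\sqrt n(\Theta-\theta_n)\cap K,\hat\Psi)\le\epsilon\big)\ge1-\alpha_\Psi$, and
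\item[(b)] $\liminf P\big(\vec d(\hat\Psi^r\cap K,\sqrt n(\Theta^r-\theta_n))\le\epsilon\text{ and }0\in\hat\Psi^r\big)\ge1-\alpha_\Psi$.
\end{itemize}
\end{assumption}

\begin{assumption}[15]
(a) $\hat\kappa\to_p1$. (b) $\hat\kappa\to_p0$.
\end{assumption}

Let $\Gamma^\dagger$ be a set of values of $\gamma$ with $\theta\in\Theta^r$. Let $\Upsilon_S$, $\Upsilon_{SS}$, and $\Upsilon_W$ be classes of convergent sequences $\{\gamma_n\}$.

\begin{assumption}[16]
Every subsequence of a sequence in $\Gamma^\dagger$ has a further subsequence that agrees, index by index, with a member of $\Upsilon_S\cup\Upsilon_{SS}\cup\Upsilon_W$.
\end{assumption}

The hypotheses of Cox's Theorem 3, which we call the \emph{printed hypotheses}, are Assumption 16 and the following.
\begin{center}
\begin{tabular}{llll}
\hline
Sequences&Assumptions&Also if $L=W1$&Also if $L=W2$\\ \hline
All three classes&1--4, 6, 7, 11, 12(a)&&\\
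$\Upsilon_S$&5(S), 12(b), 14, 15(b)&&\\
$\Upsilon_{SS}$&5(SS), 10(a), 12(b), 13(b), 14&10(b)&10(c)\\
$\Upsilon_W$&5(W), 13(a), 15(a)&10(b), 14(b)&10(a,c)\\ \hline
\end{tabular}
\end{center}

\noindent\textbf{Example, Continued.}
Here $L=W1$. Let $\Gamma^\dagger=[0,1/2]\times\{0\}$, $\hat\theta=(\bar W_1,0)$, $\hat H=\hat V=I_2$, $\hat\Pi=[-1,1]$, and $\hat\kappa=1\{n\hat\pi^2\le\log n\}$. Take
\[
\hat\Psi^r=\R\times\{0\},\qquad\hat\Psi=\R\times[-\log n,\log n].
\]
Thus $\hat\Psi$ caps the rescaled slack in the bounds on $\beta$ at $\log n$. \qed

\begin{proposition}
The example satisfies the printed hypotheses and the conventions of Section 4.1. Along $\theta_n=(n^{-1/4}/2,0)$, however, $P(QLR_n>\CV_{W1})\to1$.
\end{proposition}

No fixed compact set detects the cap, but the strong quantile depends on $\hat\Psi$ at distances of order $a_n$. Contrary to Cox's Remark 4.12, the sets must therefore be accurate in the local coordinates of Section 3.

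\begin{assumption}[14*]
Assumption 14 holds with $\Psi_n$, $\Psi_n^r$, $\Lambda_n\hat\Psi$, $\Lambda_n\hat\Psi^r$ in place of $\sqrt n(\Theta-\theta_n)$, $\sqrt n(\Theta^r-\theta_n)$, $\hat\Psi$, $\hat\Psi^r$.
\end{assumption}

\begin{theorem}
Let $L\in\{W1,W2\}$.
\begin{itemize}
\item[(a)] Under the printed hypotheses, with Assumption 14* replacing Assumption 14 on $\Upsilon_{SS}$,
\[
\limsup_{n\to\infty}\ \sup_{\gamma\in\Gamma^\dagger}P_\gamma\big(QLR_n>\CV_L\big)\le\alpha.
\]
\item[(b)] Under the printed hypotheses alone, the same bound holds for the critical value $\max(\hat q_S,\hat q_W)$. It holds for $\CV_L$ if $\hat\kappa\to_p1$ on $\Upsilon_{SS}$.
\end{itemize}
\end{theorem}

\textbf{Remark: 4.1.} Assumptions 14 and 14* coincide under S, where $\Lambda_n=I$. Their parts (b) also coincide in case W1 under Assumption 10(b), because $\Lambda_n$ fixes $\R^{d_\pi}\times\{0\}$. In that case only part (a) changes, and the next result verifies it for linearized bounds. \qed

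\begin{proposition}
Consider a semi-strong sequence satisfying the null in case W1, with Assumptions 10(b) and 12(a) and $\hat\beta=\beta_*$. Let $\Theta=\{\theta\in\breve\Theta:\ell(\theta)\le0\}$ for a continuously differentiable $\ell$. Suppose some $w$ satisfies $\partial_\beta\ell_j(\theta_*)w<0$ for every $j$ with $\ell_j(\theta_*)=0$. If
\[
\hat\Psi=\{\psi:\hat\ell+\partial_\theta\ell(\hat\theta)\psi\le0\}\quad\text{with}\quad\hat\ell\le\sqrt n\,\ell(\hat\theta),
\]
then Assumption 14 implies Assumption 14*.
\end{proposition}

\textbf{Remark: 4.2.} Cox recommends sets of this form for his one-factor and GARCH examples. In both, $\beta$ is a scalar lying between two bounds whose $\beta$-derivatives are nonzero. Hence $w$ exists whenever $\B(\pi_*)$ is a nondegenerate interval. \qed

\section{Conclusion}

In the reduced-form space, the QLR statistic and its two simulated counterparts solve the same quadratic problem over approximately ordered sets. Size control follows from semicontinuity of the minimum and a union bound. The ordering has to hold at the scale at which the data resolve $\beta$, which is the content of Assumption 14*.

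\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma 1]
We treat (a) and (b) together, setting $\tilde\theta_n=\theta_n$ in (a). Let $z_n=(u_n,v_n)$ and $b_n=\beta_n+\rho_nv_n$. The first block of either map is $u_n$, so in proving (P1) or (P2) we may take $u_n$ bounded. Then $b_n$ lies in a cross-section over a point tending to $\pi_*$, so $b_n\in\B_1$ eventually. Since $D_1$ is uniformly continuous on $\Pi_1\times\B_1$, either map takes the value
\begin{equation}
D_1(\pi_*,b_n)u_n+(0,c_n(b_n;\tilde\theta_n))+o(1). \tag{A.1}
\end{equation}
For (a), this follows by integrating $D_1(\cdot,b_n)$ from $\pi_n$ to $\pi_n+u_n/\sqrt n$. The first term in (A.1) is bounded.

Under W, $v_n=b_n-\beta_n$ is bounded, which gives (P1). Uniform convergence of $c_n(\cdot;\tilde\theta_n)$ to the continuous function $c$ gives (P2).

Under S and SS, $c_n(\cdot;\tilde\theta_n)$ vanishes at $\tilde\beta_n$, and $\tilde\beta_n\to\beta_*$. Whenever $b_n\to\beta_*$, integrating its derivative from $\tilde\beta_n$ to $b_n$ gives
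\begin{equation}
c_n(b_n;\tilde\theta_n)=(C+o(1))\frac{b_n-\tilde\beta_n}{\rho_n}=(C+o(1))(v_n+o(1)). \tag{A.2}
\end{equation}
If $z_n$ converges, then $b_n\to\beta_*$ and (A.2) gives (P2). If (A.1) is bounded, then $c(b_n)=\rho_nc_n(b_n;\tilde\theta_n)+o(1)\to0$. Since $\B_1$ is compact and $c$ vanishes only at $\beta_*$, again $b_n\to\beta_*$. As $C$ is injective, (A.2) bounds $v_n$. This gives (P1).

For (c), $\partial_\beta\tau$ is Lipschitz near $\theta_*$, so $a_n\partial_\beta\tau(p_n,b_n)=a_n\partial_\beta\tau(\pi_n,b_n)+o(1)\to C$. The matrices $D(p_n,b_n)\Lambda_n^{-1}$ therefore converge to the injective matrix of $\Phi$, which gives both properties.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Uniformly over $x$ with $\Delta_n(x)\le1$, Assumption 3 gives $T(\delta_n+x/\sqrt n)\le T(\delta_*)+o_p(1)$, and hence $\|x\|=o_p(\sqrt n)$. Uniformly over $x$ with $f_n(x)\le1$, Assumption 7 gives $\|x\|=O_p(1)$. So for some $\eta_n\to0$, $\mathcal N_n$ lies in the ball of radius $\sqrt n\eta_n$ with probability tending to one. On that event, Assumption 6 provides $\epsilon_n=o_p(1)$ such that, for all $x\in\mathcal N_n$,
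\[
|\Delta_n(x)-f_n(x)|\le\epsilon_n(1+\|x\|)^2,\quad\text{and so}\quad f_n(x)\le1+\epsilon_n(1+\|x\|)^2.
\]
By Assumption 7, the second inequality forces $\sup_{\mathcal N_n}\|x\|=O_p(1)$. The first then gives the remaining claim.
\end{proof}

\begin{proof}[Proof of Lemma 3]
(a) Otherwise, there are $t<m$ and, along a subsequence, points $z_n\in E_n$ with $f(\phi_n(z_n);y_n,h_n)\le t$. Since $H$ is positive definite, $\phi_n(z_n)$ is bounded. By (P1), $z_n$ has a cluster point $z$, which lies in $E$. By (P2), $f(\Phi(z);y,H)\le t<m$, a contradiction.

(b) Each $z\in E$ is a limit of points $z_n\in E_n$, so (P2) gives $\limsup m_n\le f(\Phi(z);y,H)$.
\end{proof}

\begin{proof}[Proof of Lemma 4]
The first claim is the second with no restrictions, using Assumption 4 in place of Assumption 10(c). We prove the second.

Let $\mathcal Z_n=\{u:r_1(\pi_n+u/\sqrt n)=0\}$. Expanding $r_1$ around its zero $\pi_n$ shows that $\limsup\mathcal Z_n\subseteq\ker R_1$. Conversely, append linear coordinates to $r_1$ to obtain a map $\chi$ with $\partial\chi(\pi_*)$ invertible. For $u\in\ker R_1$, the inverse function theorem shows that
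\[
u_n=\sqrt n\Big[\chi^{-1}\big(\chi(\pi_n)+\partial\chi(\pi_*)u/\sqrt n\big)-\pi_n\Big]
\]
lies in $\mathcal Z_n$ and tends to $u$. Thus $\mathcal Z_n\to\ker R_1$. Also $\ker\partial_\pi r_1(p_n)\to\ker R_1$, because the projection $I-R'(RR')^{-1}R$ is continuous at $R=R_1$.

Put $S_n=\rho_n^{-1}(\B^r(p_n)-\beta_n)$. The section of $\Psi_n^r$ over $u$ is empty unless $u\in\mathcal Z_n$. Over a bounded sequence $u_n\in\mathcal Z_n$, it is $\rho_n^{-1}(\B^r(\pi_n+u_n/\sqrt n)-\beta_n)$, whose Hausdorff distance from $S_n$ is at most
\[
M\big(\|u_n\|/a_n+\|p_n-\pi_n\|/\rho_n\big)\to0.
\]
Along every subsequence, then, $\liminf\Psi_n^r$ and $\liminf E_n^r(p_n)$ both equal $\ker R_1\times\liminf S_n$. The former is always $\Psi^r$, so $E_n^r(p_n)\to\Psi^r$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
(a) By Assumption 2, $QLR_n=\inf_{\Phi_n(\Psi_n^r)}\Delta_n-\inf_{\Phi_n(\Psi_n)}\Delta_n$. Both sets contain zero, where $\Delta_n$ and $f_n$ vanish. Intersecting them with $\mathcal N_n$ therefore changes the infimum of neither function, and Lemma 2 gives
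\[
QLR_n=G(Y_n,H_n;\Phi_n,\Psi_n^r,\Psi_n)+o_p(1).
\]
By Skorokhod's theorem, random vectors that converge in distribution have copies that converge almost surely. Apply Lemmas 1(a) and 3 to such copies of $(Y_n,H_n)$. Both infima converge, and their limits are finite because $0\in\Psi^r\subseteq\Psi$ and $f(\cdot;Y,H)$ is bounded below.

(b) With probability tending to one, $\Phi_n(\bar z_n)\in\mathcal N_n$. By Lemma 2 and (P1), $\bar z_n=O_p(1)$, and $\bar z_n$ minimizes $f_n\circ\Phi_n$ on $\Psi_n$ up to an error $\epsilon_n=o_p(1)$. By tightness, every subsequence has a further one along which $(Y_n,H_n,\epsilon_n,\bar z_n)$ has almost surely convergent copies. By (P2) and Lemma 3, the limit of $\bar z_n$ minimizes $f(\Phi(\cdot);Y,H)$ on $\Psi$, so it is $z_*$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) Choose points of $\Gamma^\dagger$ and a subsequence along which the rejection probability tends to the $\limsup$ in the statement. By Assumption 16 and compactness of set convergence, we may suppose that this subsequence comes from one of the three classes and satisfies (3.1).

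\emph{Step 1: Remove the randomness of the inputs.}
For each integer $k$, intersect those events in Assumptions 13(a), 14, and 14* that are in force, with $\epsilon=1/k$ and $K$ the closed ball of radius $k$. Their error allowances add up to $\alpha-\alpha_*$ in every case. Intersect further with the almost sure conditions in Assumption 12 and with the events that each $o_p(1)$ quantity in Assumptions 12, 13(b), and 15 has norm at most $1/k$. Include among these quantities $a_n(\hat\pi-\pi_n)$ under S and SS, and $(\hat\pi-\pi_n)/\rho_n$ under SS and W.

Letting $k=k_n\to\infty$ slowly enough gives events $A_n$ with
\begin{equation}
\limsup P(A_n^c)\le\alpha-\alpha_*. \tag{A.3}
\end{equation}
Fix an arbitrary sample point in each $A_n$, for $n$ large. The inputs are now nonrandom sequences, and by construction and (3.1) they satisfy the following.
\begin{itemize}
\item[(i)] $\hat H\to H$, $\hat V\to V$, and $r_1(\hat\pi)=0$. Under S, $\hat\kappa\to0$. Under W, $\hat\kappa\to1$.
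\item[(ii)] Under S and SS: $a_n(\hat\pi-\pi_n)\to0$, $\hat\beta\to\beta_*$, $\limsup\Lambda_n\hat\Psi^r\subseteq\Psi^r$, and $\Psi\subseteq\liminf\Lambda_n\hat\Psi$.
\item[(iii)] Under SS and W: $\hat\pi-\pi_n=o(\rho_n)$, and $e_n(\tilde\theta_n)\to0$ for some $\tilde\theta_n\in\hat\Pi\times\B^r(\hat\pi)$. In case W1, also $\limsup\hat\Psi^r\subseteq\Psi^r$, by Remark 4.1.
\end{itemize}

\emph{Step 2: Bound the quantiles from below.}
Pass to local coordinates, and bound the supremum in $\hat q_W$ below by its value at $\tilde\theta_n$. Each term is then at least a quantile of $G_n(\zeta)=G(\hat V^{1/2}\zeta,\hat H;\phi_n,F_n^r,F_n)$, with the following arguments. The maps are those of Lemma 1, with $p_n=\hat\pi$ and $b_n=\hat\beta$.
\begin{center}
\begin{tabular}{llllll}
\hline
Term&Sequences&Order&$\phi_n$&$F_n^r$&$F_n$\\ \hline
$\hat q_S$&S, SS&$1-\alpha_S$&$\Phi_n^S$&$\Lambda_n\hat\Psi^r$&$\Lambda_n\hat\Psi$\\
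$\hat q_W$, case W1&SS, W&$1-\alpha_L$&$\Phi_n^W$&$\hat\Psi^r$&$E_n(\hat\pi)$\\
$\hat q_W$, case W2&SS, W&$1-\alpha_L$&$\Phi_n^W$&$E_n^r(\hat\pi)$&$E_n(\hat\pi)$\\ \hline
\end{tabular}
\end{center}
In the second row, Assumption 10(b) gives $\beta_n=\tilde\beta_n\in\B(\hat\pi)$, so $\tilde\beta_n$ has coordinate $v=0$ and $\hat\Psi^r\subseteq E_n(\hat\pi)$.

In every row, $\phi_n$ converges properly by Lemma 1. Moreover, $\limsup F_n^r\subseteq\Psi^r$ and $\Psi\subseteq\liminf F_n$, by (ii), (iii), and Lemma 4. Lemma 3 thus gives, for every $\zeta$,
\[
\liminf G_n(\zeta)\ge G(V^{1/2}\zeta,H;\Phi,\Psi^r,\Psi).
\]
For $t<q_*$, Fatou's lemma yields
\[
\limsup P_\zeta(G_n(\zeta)\le t)\le P(QLR_*\le t)<1-\alpha_*.
\]
Each order in the table is at least $1-\alpha_*$, because $\alpha_L\le\alpha_S$. Hence
\begin{equation}
\liminf\hat q_S\ge q_*\ \text{ under S and SS},\qquad\liminf\hat q_W\ge q_*\ \text{ under SS and W}. \tag{A.4}
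\end{equation}
Under SS, both bounds apply. Under S or W, the term that is bounded has weight tending to one and the other is nonnegative. In every case, $\liminf\CV_L\ge q_*$.

\emph{Step 3: Add the errors.}
Fix $t<q_*$. The sample points were arbitrary, so $\CV_L\ge t$ on all of $A_n$ for large $n$. By (A.3), Theorem 1(a), and the portmanteau theorem,
\[
\limsup P(QLR_n>\CV_L)\le\alpha-\alpha_*+P(QLR_*\ge t).
\]
As $t\uparrow q_*$, the last term tends to $P(QLR_*\ge q_*)$, which is at most $\alpha_*$ by Assumption 11.

(b) With Assumption 14 in place of Assumption 14*, we lose only the inclusions in (ii) under SS, and with them the first bound in (A.4) under SS. The second bound remains. It suffices for $\max(\hat q_S,\hat q_W)$, and it suffices for $\CV_L$ when $\hat\kappa\to1$ can be added to (i). Step 3 is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Among sequences in $\Gamma^\dagger$, define the classes as follows.
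\begin{itemize}
\item $\Upsilon_S$: $\pi_n\to\pi_*>0$. Then $C=\pi_*$.
\item $\Upsilon_{SS}$: $0<\pi_n\to0$ and $\sqrt n\pi_n\to\infty$. Then $a_n=1/\pi_n$, $c(\beta)=\beta$, and $C=1$.
\item $\Upsilon_W$: $\sqrt n\pi_n\to s<\infty$. Then $c(\beta)=s\beta$.
\end{itemize}
This verifies Assumption 5. For Assumption 16, pass to a subsequence on which $\pi_n$ and $\sqrt n\pi_n$ converge in $[0,\infty]$. Discard finitely many terms if needed, and fill the other indices with $\pi_*$, $n^{-1/4}/2$, or $\min(s/\sqrt n,1/2)$.

Assumptions 1--4, 6, 7, 10(a,b), 12, and 15 are immediate, with $H=V=I_2$ and no remainder in Assumption 6. Assumption 13 holds because $\theta_n\in\hat\Pi\times\B^r(\hat\pi)$ whenever $|\hat\pi|\le1$. Assumption 14 holds because, for compact $K$ and large $n$, $K\subseteq\hat\Psi$ and $\hat\Psi^r\cap K\subseteq\sqrt n(\Theta^r-\theta_n)$.

It remains to check Assumption 11. Under S and SS, $QLR_*=Y_2^2$. Under W, $\Phi(\Psi^r)=\R\times\{0\}$ and $\Phi(\Psi)=\{x:|x_2|\le|x_1+s|\}$, so
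\[
QLR_*=Y_2^2-\tfrac12\max\big(|Y_2|-|s-Y_1|,\,0\big)^2.
\]
For fixed $Y_1$ this is strictly increasing in $|Y_2|$, so its law has no atoms.

Now let $\pi_n=n^{-1/4}/2$. Then $\hat\kappa=0$ with probability tending to one, and $D(\hat\theta)=\mathrm{diag}(1,\hat\pi)$. The variable that defines $\hat q_S$ is
\[
\max_{|x|\le|\hat\pi|\log n}(-x^2-2\zeta_2x)\le2|\zeta_2|\,|\hat\pi|\log n.
\]
Thus $\CV_{W1}\to_p0$, while $QLR_n\to_d\chi_1^2$ by Theorem 1(a).
\end{proof}

\begin{proof}[Proof of Proposition 2]
By Remark 4.1, only part (a) needs proof. Scale $w$ so that $\|w\|\le1$, and fix $K$ and $\epsilon$. For $z=(u,v)\in\Psi_n\cap K$, let $\psi=\Lambda_n^{-1}(u,v+\epsilon w)$. We have $\hat\theta-\theta_n=O_p(n^{-1/2})$ and $a_n\to\infty$. Expanding $\ell$ around $\theta_n$ gives, uniformly in $z$,
\begin{align*}
a_n^{-1}\big(\hat\ell+\partial_\theta\ell(\hat\theta)\psi\big)&\le\rho_n^{-1}\ell(\theta_n)+\partial_\beta\ell(\theta_*)(v+\epsilon w)+o_p(1)\\
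&=\rho_n^{-1}\ell(\theta_n(z))+\epsilon\,\partial_\beta\ell(\theta_*)w+o_p(1).
\end{align*}
In a component with $\ell_j(\theta_*)=0$, the first term is nonpositive and the second is a negative constant. In any other component, the first term tends to $-\infty$ uniformly. With probability tending to one, every such $\psi$ therefore lies in $\hat\Psi$, and so $\vec d(\Psi_n\cap K,\Lambda_n\hat\Psi)\le\epsilon$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\item Andrews, D. W. K., and X. Cheng (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica} 80, 2153--2211.
\item Andrews, D. W. K., X. Cheng, and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218, 496--531.
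\item Andrews, I., and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.
\item Aubin, J.-P., and H. Frankowska (1990). \emph{Set-Valued Analysis}. Birkh\"auser.
\item Berger, R. L., and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.
\item Chen, X., T. Christensen, and E. Tamer (2018). Monte Carlo confidence sets for identified sets. \emph{Econometrica} 86, 1965--2018.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\item Cox, G. F. (2020). Weak identification with bounds in a class of minimum distance models. arXiv:2012.11222.
\item Cox, G. F. (2022). A generalized argmax theorem. arXiv:2209.08793.
\item McCloskey, A. (2017). Bonferroni-based size-correction for nonstandard testing problems. \emph{Journal of Econometrics} 200, 17--35.
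\item Mitchell, J. D., E. S. Allman, and J. A. Rhodes (2018). Hypothesis testing near singularities and boundaries. arXiv:1806.08458.
\item Rockafellar, R. T., and R. J.-B. Wets (1998). \emph{Variational Analysis}. Springer.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
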